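# LOWER BOUNDS FOR KERNEL ESTIMATES WITH GENERAL WEIGHTS: MARKOV CHAINS WITHOUT A LOCAL SPECTRAL GAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary ergodic Markov chain on $E\subset R^d$ with density $f$ relative to a measure $\nu$. Let $x$ be a continuity point of $f$ in the support of $\nu$, with $f(x)>0$ and with all spheres about $x$ being $\nu$-null. We prove that the general kernel estimates of Campos and Dorea are consistent at $x$, for all admissible weights and bandwidths, if and only if the chain watched in some neighbourhood of $x$ has a spectral gap. Without this local gap, suitable weights lose the usual rate along a subsequence, at any regular bandwidth sequence fixed in advance. With it, we obtain asymptotic normality for locally supported weights after a random centring, and the exact bandwidth condition for strong consistency of the whole class. Neither reversibility nor mixing is assumed. An example shows that nonuniform geometric ergodicity is insufficient even for the ordinary moving window.

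*Key words and phrases*: Kernel estimator, lower bound, spectral gap, trace chain, geometric ergodicity.

## 1. Introduction

Kernel estimation of the stationary density of a Markov chain goes back to Roussas (1969) and Rosenblatt (1970). Athreya and Atuncar (1998) and Karlsen and Tjøstheim (2001) treated Harris recurrent chains. Aeckerle-Willems *et al.* (2026) give error bounds under a spectral or pseudo-spectral gap. Campos and Dorea (2005) allowed a density $f$ relative to any $\sigma$-finite measure $\nu$ and studied

$$f_n(x)=\frac1n\sum_{k=1}^nW(h_n,x,X_k).\tag{1.1}$$

Here the weight is a $\nu$-density that concentrates at $x$ and is $O(1/\gamma_n)$, where $\gamma_n=\nu\{y:|y-x|\le h_n\}$. For $\varphi$-mixing chains they proved consistency in quadratic mean when $n\gamma_n\to\infty$, and strong consistency when $\sum\exp(-\beta n\gamma_n^2)<\infty$ for all $\beta>0$. Assuming continuous transition densities, they also obtained a normal limit for $\sqrt{n\gamma_n}\,[f_n(x)-Ef_n(x)]$. Their Remark 1 notes the difficulty of weakening $\varphi$-mixing.

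The class (1.1) is rich enough to determine exactly how far that hypothesis can be weakened. The answer is a *local spectral gap*, meaning a spectral gap for the chain observed only during its visits to a neighbourhood of $x$. At points satisfying Condition 1 below, which excludes atoms, such a gap is necessary and sufficient for all the estimates (1.1) to be consistent.

The main result, Theorem 4.2, shows that extra smoothing cannot restore the usual rate. Fix one regular bandwidth sequence, for instance $h_n=n^{-1/5}$ on the line. If the chain has no local gap, there are weights for which $\sqrt{n\gamma_n}\,[f_n(x)-Ef_n(x)]$ is not even tight. These lower bounds apply to each individual chain. They concern the class (1.1), not arbitrary estimators.

The closest converses that we know concern averages of a fixed function. Roberts and Rosenthal (2008) related the spectral gap of a reversible chain to the central limit theorem for all $L^2$ functions. Derriennic and Lin (2011) showed, without reversibility, that a variance bound for all $L^2$ functions forces uniform mean ergodicity, which is equivalent to the global gap used here. Chatterjee (2023) gives a quantitative counterpart for finite chains. Our hypothesis supplies much less: it involves only indicators of shrinking sets, ties the sample size to the size of the set, and gives no moments. Moreover, a nonreversible chain may return to a trap almost periodically, so long visits need not by themselves produce large fluctuations.

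Section 2 fixes the assumptions and collects the tools. Section 3 proves sufficiency, by applying familiar methods to the chain watched near $x$. Section 4 contains the lower bounds. Section 5 treats compact spaces, the ordinary moving window and geometric ergodicity.

## 2. Preliminaries

Throughout, $\{X_n\}$ is a stationary ergodic Markov chain on a Borel set $E\subset R^d$, extended to negative times. Its kernel is $P$ and its marginal law is $\pi(dy)=f(y)\nu(dy)$. Put $B_r=\{y\in E:|y-x|\le r\}$. A *neighbourhood* of $x$ is a Borel subset of $E$ containing $B_r$ for some $r>0$.

DEFINITION 2.1. For a stationary Markov chain $\{Y_k\}$ with kernel $R$ and marginal law $\mu$, let

$$\mathcal D(g)=\tfrac12E[g(Y_2)-g(Y_1)]^2=\langle g,(I-R)g\rangle_\mu,\qquad Q(A)=P(Y_1\in A,\,Y_2\notin A).$$

The chain has a *spectral gap* if, for some $\lambda\in(0,1]$, we have $\mathcal D(g)\ge\lambda\operatorname{var}_\mu(g)$ for all $g\in L^2(\mu)$.

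By stationarity, $Q(A)=Q(A^c)$.

DEFINITION 2.2. If $\pi(U)>0$, the successive values of $\{X_n\}$ that fall in $U$ form a Markov chain, the *trace* on $U$. We denote its kernel by $P_U$; its invariant law is $\pi_U=\pi(\cdot\mid U)$. There is a *gap on $U$* if the trace has a spectral gap. There is a *local gap at $x$* if there is a gap on some neighbourhood of $x$.

The name is borrowed from a related notion for group actions, due to Boutonnet *et al.* (2017).

CONDITION 1. The point $x\in E$ satisfies $f(x)>0$, and the $\nu$-essential supremum of $|f-f(x)|$ on $B_r$ tends to $0$ with $r$. Moreover, $\nu(B_r)>0$ for $r>0$, and $\nu\{y:|y-x|=r\}=0$ for $r\ge0$.

Near $x$ the measures $\pi$ and $\nu$ are then comparable and nonatomic, and $r\mapsto\nu(B_r)$ is finite and continuous.

CONDITION 2. The bandwidths $h_n$ decrease strictly to $0$, and $\gamma_n=\nu(B_{h_n})<\infty$ satisfies $n\gamma_n\to\infty$. The weights $W_n=W(h_n,x,\cdot)$ are $\nu$-densities with $\gamma_nW_n\le K<\infty$. For each $\delta>0$, the functions $W_n1_{B_\delta^c}$ are uniformly bounded and tend to $0$ pointwise, and $\int_{B_\delta}W_n\,d\nu\to1$.

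We call such bandwidths, weights and estimates *admissible*. These are the conditions of Campos and Dorea, with the last limit added. That limit is automatic for finite $\nu$; otherwise it prevents mass from escaping to infinity. Together the two conditions give

$$\int W_n|f-f(x)|\,d\nu\to0,\qquad Ef_n(x)\to f(x).\tag{2.1}$$

DEFINITION 2.3. An admissible bandwidth sequence is *regular* if $k\gamma_k\le Cn\gamma_n$ for some $C$ and all $k\le n$. *Windows* are Borel sets $A_n\subset B_{r_n}$, with $r_n\to0$, such that $\nu(A_n)/\gamma_n$ is bounded away from $0$ and $\infty$. The corresponding *window estimate* has $W_n=1_{A_n}/\nu(A_n)$.

Window estimates are admissible. Windows specified only along a subsequence are completed by the balls $B_{h_n}$.

LEMMA 2.1. (Lawler and Sokal (1988)) *A stationary chain has a spectral gap if and only if, for some $c>0$, $Q(A)\ge c\min\{\mu(A),\mu(A^c)\}$ for all $A$.*

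Reversibility is immaterial here, because $R$ and $(R+R^*)/2$ have the same $\mathcal D$ and $Q$.

LEMMA 2.2. (Hall and Heyde (1980), Corollary 3.1) *Consider a triangular array of martingale differences. If the row sums of conditional variances converge in probability to a constant $\sigma^2$, and the row sums of fourth moments tend to $0$, then the row sums converge in law to $N(0,\sigma^2)$.*

The next lemma shows that two customary hypotheses imply a local gap.

LEMMA 2.3. (a) *A $\varphi$-mixing chain has a gap on $E$.*

(b) *Let $\pi(U)>0$. If $P^m(y,\cdot)\ge\epsilon\mu_1(\cdot)$ for all $y\in U$, where $m\ge1$, $\epsilon>0$ and $\mu_1$ is a probability, then there is a gap on $U$.*

PROOF. For the chain $\{X_n\}$, Minkowski's inequality gives

$$E[G(X_m)-G(X_0)]^2\le2m^2\mathcal D(G).\tag{2.2}$$

Under $\varphi$-mixing, $|\operatorname{cov}(G(X_0),G(X_m))|\le2\varphi^{1/2}(m)\operatorname{var}_\pi(G)$. For large $m$ the left side of (2.2) is therefore at least $\operatorname{var}_\pi(G)$, which proves (a).

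For (b), take $g$ bounded on $U$. Let $G(y)$ be the expected value of $g$ at the first visit to $U$ from $y$, time $0$ included. Almost everywhere, $(I-P)G$ equals $0$ off $U$ and $(I-P_U)g$ on $U$. Hence $\mathcal D(G)=\pi(U)\langle g,(I-P_U)g\rangle_{\pi_U}$. The left side of (2.2) is at least $\epsilon\pi(U)\operatorname{var}_{\pi_U}(g)$. □

The last lemma adapts two known methods: the Feynman–Kac bound of Wu (2000) and the martingale decomposition of Gordin and Lifšic (1978). Inequalities of type (a) also appear in Huang and Li (2024).

LEMMA 2.4. *Let $\{Y_k\}$ be stationary with spectral gap $\lambda$. For $0\le g\le1$ put $v=\mu(g)$, $\bar g=g-v$, $S_m=\sum_{k=1}^mg(Y_k)$, $\bar R=(I+R)/2$ and*

$$\sigma^2(g)=\sum_{k\ge1}\langle\bar g,\bar R^k\bar g\rangle.\tag{2.3}$$

*The following statements hold, with $C$ depending only on $\lambda$.*

(a) *$P(|S_m-mv|\ge\epsilon mv)\le4\exp(-\lambda\epsilon^2mv/36)$ for $0<\epsilon\le1$.*

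(b) *$\operatorname{var}(S_m)\le Cmv$ and $E[g(Y_1)S_m^2]\le Cv(1+mv)^2$.*

(c) *Let $g$ and $m$ depend on $n$, with $v\to0$ and $mv\to\infty$. Then $\mu(g^2)-o(v)\le\sigma^2(g)\le Cv$. If $\sigma^2(g)/v\to\sigma^2$, and $N_n$ are random integers with $N_n/m\to1$ in probability, then*

$$(S_{N_n}-N_nv)/\sqrt{mv}\xrightarrow{\mathcal D}N(0,\sigma^2).$$

*This limit holds for every initial law absolutely continuous with respect to $\mu$.*

PROOF. (a) Let $|\theta|\le\lambda/8$, $b=e^{\theta g}-1$ and $L\phi=R(e^{\theta g}\phi)-\phi$. Then $|b|\le2|\theta|g\le\lambda/4$. If $\|\phi\|_2=1$ and $t^2=\operatorname{var}(\phi)$ with $t\ge0$, separating the mean of $\phi$ gives

$$\begin{aligned}\langle\phi,L\phi\rangle=\langle R^*\phi,b\phi\rangle-\mathcal D(\phi)&\le\mu(b)+2t\|b\|_2+(2\|b\|_\infty-\lambda)t^2\\&\le\mu(b)+2\|b\|_2^2/\lambda\le\theta v+9\theta^2v/\lambda.\end{aligned}$$

Let $N$ be an independent Poisson variable of mean $m$. Then

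$$Ee^{\theta S_N}=\langle1,e^{mL}1\rangle\le\exp\{m\theta v+9m\theta^2v/\lambda\}.$$

Since $S_k$ is nondecreasing and $m$ is a median of $N$, we have $Ee^{\theta S_m}\le2Ee^{\theta S_N}$ for either sign of $\theta$. Now apply Markov's inequality with $\theta=\pm\lambda\epsilon/18$.

(b) For centred $\phi$,

$$\|\bar R\phi\|_2^2\le\|\phi\|_2^2-\mathcal D(\phi)/2\le(1-\lambda/2)\|\phi\|_2^2.$$

Thus $G\phi=\frac12\sum_{k\ge0}\bar R^k(\phi-\mu(\phi))$ defines a bounded operator on $L^2$, and $(I-R)G\phi=\phi-\mu(\phi)$. Let $u=Gg$. From $|\bar R^k\bar g|\le1$ and $\|\bar R^k\bar g\|_2^2\le(1-\lambda/2)^kv$ we get $\|u\|_2^2+\|u\|_4^4\le Cv$. Write

$$S_m-mv=M_m+u(Y_1)-u(Y_{m+1}),\qquad M_m=\sum_{k=1}^m[u(Y_{k+1})-Ru(Y_k)].\tag{2.4}$$

The martingale increments have fourth moments at most $Cv$. Their conditional variances are $s(Y_k)$, where $s=R(u^2)-(Ru)^2$ satisfies

$$\|s\|_2^2\le Cv,\qquad\mu(s)=2\langle u,\bar g\rangle-\|\bar g\|_2^2=\sigma^2(g)\le Cv.$$

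This proves the variance bound. Next, $E[g(Y_1)u^2(Y_k)]\le\|g\|_2\|u\|_4^2\le Cv$, and

$$E[g(Y_1)M_m^2]=\sum_{k=0}^{m-1}\langle g,R^ks\rangle=mv\mu(s)+\langle g,(I-R^m)Gs\rangle\le C(mv^2+v).$$

The second bound now follows from (2.4).

(c) The $k$-th term of (2.3) is at least $2^{-k}\mu(g^2)-v^2$, and its absolute value is at most $(1-\lambda/2)^{k/2}v$. This gives the lower bound.

The decomposition (2.4), applied to $s$, shows that $\sum_{k\le m}s(Y_k)-m\sigma^2(g)$ is $O(\sqrt{mv})$ in $L^2$. So Lemma 2.2 applies to $M_m/\sqrt{mv}$. The fourth moment bound gives $\max_{k\le2m+1}|u(Y_k)|=o_P(\sqrt{mv})$. For any $\eta_n\to0$, Doob's inequality gives $\max_{|k-m|\le\eta_nm}|M_k-M_m|=o_P(\sqrt{mv})$.

These three conclusions have the same proofs when the initial law has a bounded $\mu$-density. They extend to any density by approximation in total variation. Finally, choose $\eta_n\to0$ with $P(|N_n-m|>\eta_nm)\to0$. □

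## 3. Estimation under a local gap

Conditions 1 and 2 are assumed in this section. For a neighbourhood $U$ of $x$ put $p=\pi(U)$, $N_n=\sum_{k=1}^n1_U(X_k)$ and

$$T_n(U)=\sqrt{n\gamma_n}\left[f_n(x)-\frac{N_n}{np}Ef_n(x)\right].\tag{3.1}$$

In particular, $T_n(E)=\sqrt{n\gamma_n}\,[f_n(x)-Ef_n(x)]$.

Let $Y_1,Y_2,\ldots$ be the trace of $X_1,X_2,\ldots$ on $U$. The chain almost surely avoids any given $\pi$-null set, so the law of $\{Y_k\}$ is absolutely continuous with respect to that of the stationary trace. We apply Lemma 2.4 with

$$g=\gamma_nW_n1_U/K,\qquad v=\pi_U(g)\sim f(x)\gamma_n/(Kp).$$

The observations in $U$ contribute $KS_{N_n}/(n\gamma_n)$ to $f_n(x)$.

THEOREM 3.1. (Quadratic mean consistency) *If there is a local gap at $x$, then $E[f_n(x)-f(x)]^2\to0$.*

PROOF. Choose a neighbourhood $U$ with a gap. The functions $\sup_{n\ge l}W_n1_{U^c}$ are bounded and decrease to $0$ as $l\to\infty$. By the ergodic theorem, the contribution of the observations outside $U$ tends to $0$, boundedly and almost surely.

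Almost surely, $N_n$ eventually lies between the two numbers $m_\pm=\lfloor(1\pm\epsilon)np\rfloor$. Lemma 2.4(a) and absolute continuity give $S_{m_\pm}/(m_\pm v)\to1$ in probability. Since $S_m$ is monotone and $\epsilon$ is arbitrary, $f_n(x)\to f(x)$ in probability.

For nonnegative numbers, $(\sum_ka_k)^3\le3\sum_ka_k(\sum_{l\ge k}a_l)^2$. Given $X_k\in U$, the visits to $U$ from time $k$ onwards form a stationary trace. Hence Lemma 2.4(b) yields

$$ES_{N_n}^3\le3Cnpv(1+nv)^2=O((n\gamma_n)^3).$$

Thus $f_n(x)$ is bounded in $L^3$, and it converges in $L^2$. □

THEOREM 3.2. (Strong consistency) *If there is a local gap at $x$ and*

$$\sum_{n\ge1}\exp(-\beta n\gamma_n)<\infty\qquad\text{for all }\beta>0,\tag{3.2}$$

*then $f_n(x)\to f(x)$ almost surely.*

PROOF. By Lemma 2.4(a) and the Borel–Cantelli lemma, $S_{m_\pm}/(m_\pm v)\to1$ almost surely for the stationary trace. Absolute continuity preserves this limit, and the comparison in the preceding proof applies. □

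THEOREM 3.3. (Asymptotic normality) *Suppose that there is a gap on the neighbourhood $U$, and that $W_n=0$ off $U$ for large $n$. Then there is a bounded sequence*

$$\sigma_n^2\ge f(x)\gamma_n\int W_n^2\,d\nu-o(1)\tag{3.3}$$

*such that the Lévy distance between the law of $T_n(U)$ and $N(0,\sigma_n^2)$ tends to $0$.*

PROOF. We have $T_n(U)=K(S_{N_n}-N_nv)/\sqrt{n\gamma_n}$. Put $m=\lfloor np\rfloor$ and $\sigma_n^2=K^2p\,\sigma^2(g)/\gamma_n$. Apply Lemma 2.4(c) along subsequences on which $\sigma^2(g)/v$ converges. The lower bound in that lemma gives $\sigma_n^2\ge\gamma_n\pi(W_n^2)-o(1)$, and (2.1) turns this into (3.3). □

*Remark 1.* (a) Equality holds in (3.3), as it does for independent data, if the stationary trace satisfies

$$\lim_{r\to0}\ \sup_{A\subset B_r,\ \pi(A)>0}P(Y_{1+k}\in A\mid Y_1\in A)=0\qquad\text{for each }k\ge1.\tag{3.4}$$

Indeed, $A=\{g>\epsilon\}$ shrinks to $x$ and has $\pi_U(A)\le v/\epsilon$. Also $\langle g,P_U^kg\rangle\le2\epsilon v+\langle1_A,P_U^k1_A\rangle$. So the $k$-th term of (2.3) is $2^{-k}\pi_U(g^2)+o(v)$. For $U=E$, condition (3.4) follows from the continuity of the transition densities assumed by Campos and Dorea.

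(b) Let the initial law $\mu_0$ satisfy $\|\mu_0P^l-\pi\|_{TV}\to0$, and keep the stationary mean in (3.1). The first $l$ observations contribute $O(l/\sqrt{n\gamma_n})$ to $T_n(U)$ and to $f_n(x)$. Therefore weak consistency, strong consistency, tightness and asymptotic normality each hold under $\mu_0$ exactly when they hold under $\pi$.

## 4. Lower bounds

Condition 1 remains in force. We first extract from the absence of a local gap a sequence of traps, together with a switch that records whether the chain is out of the trap.

LEMMA 4.1. *Suppose that there is no local gap at $x$, and let $U$ be a neighbourhood of $x$ with $\pi(U)=p$. For each $j$ there are a set $A_j\subset B_{1/j}$ with $v_j=\pi(A_j)>0$, and a $\{0,1\}$-valued process $J_k=F_j(X_k,X_{k-1},\ldots)$, such that*

$$J_k=0\ \text{ if }X_k\in A_j,\qquad P(J_0=1,X_0\in U)\ge\frac p2,\qquad P(J_0\ne J_1)\le\frac{v_j}{j^2}.\tag{4.1}$$

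PROOF. Let $V=B_{1/j}$, and let $\tau$ be the first positive time in $V$. Lemma 2.1, applied to the trace on $V$, gives a partition $V=A\cup A'$ into sets of positive measure with

$$c=P(X_0\in A,X_\tau\in A')\le\min\{\pi(A),\pi(A')\}/(2j^2).$$

Let $J_k=1$ if the last visit to $V$ at or before time $k$ was to $A'$, and $J_k=0$ if it was to $A$. Summing over the time of that visit gives $P(J_0=0,J_1=1)=c$. By stationarity, $P(J_0\ne J_1)=2c$. Exchanging $A$ and $A'$ replaces $J$ by $1-J$, so one of the two choices for $A_j$ satisfies (4.1). □

THEOREM 4.1. (Inconsistency) *If there is no local gap at $x$, then there are a regular bandwidth sequence and a window estimate with $\limsup_nP(f_n(x)=0)\ge1/2$.*

PROOF. Use Lemma 4.1 with $U=E$, and let $n_j=\lceil j/v_j\rceil$. The probability that $X_1,\ldots,X_{n_j}$ all avoid $A_j$ is at least

$$P(J_0=\cdots=J_{n_j}=1)\ge\frac12-\frac{n_jv_j}{j^2}\longrightarrow\frac12.$$

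Pass to a subsequence on which $n_j$ increases strictly. Since $n_j\nu(A_j)\to\infty$, the numbers

$$b_n=\min_j\ n_j\nu(A_j)\max\{1,\sqrt{n/n_j}\}$$

are nondecreasing and tend to infinity, while $b_n/\sqrt n$ is nonincreasing. For large $n$ choose $h_n$ with $\gamma_n=b_n/n$. This sequence is regular, and $\gamma_{n_j}\le\nu(A_j)$. At sample size $n_j$, take as window a subset of $A_j$ of $\nu$-measure $\gamma_{n_j}$. □

In that proof the bandwidth was adapted to the chain, so that the trap is missed. When the bandwidth is prescribed, the trap may be visited a great many times, and a different argument is needed. We use the characteristic operator of Nagaev (1957) to convert tightness into an approximate solution of the Poisson equation. This solution is nearly constant, yet it drifts upwards while the chain is out of the trap. Stationarity makes the two properties incompatible.

THEOREM 4.2. (Loss of the rate) *Suppose that there is no local gap at $x$. For every regular bandwidth sequence and every neighbourhood $U$ of $x$, including $U=E$, there is a window estimate for which $\{T_n(U)\}$ is not tight.*

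PROOF. Assume that $\{T_n(U)\}$ is tight for every window estimate. For a Borel set $A$ write

$$\xi_A=1_A-\frac{\pi(A)}p1_U,\qquad Z_k(A)=\sum_{l=1}^k\xi_A(X_l).$$

The assumption says that $Z_n(D_n)/\sqrt{n\gamma_n}$ is tight for every sequence of windows $D_n$.

(i) We first show that, for every $\eta\in(0,1/2)$,

$$\inf\{Q(D):\eta\le\pi(D)\le1-\eta\}>0,\tag{4.2}$$

where $Q$ refers to $\{X_n\}$. If not, choose for each $n$ such a set $D$ with $nQ(D)\le\eta/2$. Replacing $D$ by its complement if necessary, we may assume that $D_n=D\cap B_{h_n}$ has $\nu(D_n)\ge\gamma_n/2$. With probability at least $\eta/2$ the sample avoids $D$, and then $Z_n(D_n)=-\pi(D_n)N_n/p$. Since $N_n/n\to p$ and $n\gamma_n\to\infty$, this contradicts tightness.

(ii) Take $A_j$ from Lemma 4.1, with $j$ so large that $A_j\subset U$ and $2\nu(A_j)\le\gamma_1$. Let $n_j$ be the largest $n$ with $\gamma_n\ge2\nu(A_j)$. Then $n_j\to\infty$. By regularity $\gamma_{n_j}\asymp v_j$, so $n_jv_j\to\infty$. We claim that the family

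$$\{Z_k(A_j)/\sqrt{n_jv_j}:\ j\text{ large},\ 0\le k\le n_j\}\tag{4.3}$$

is tight.

It suffices to extract a tight subsequence from any sequence with $j\to\infty$ and $k=k_j\le n_j$. For bounded $k_j$ this follows from $|\xi_{A_j}|\le1$. Otherwise we may assume that $k_j$ increases strictly. The sets $B_{h_k}\cup A_j$ and $B_{h_k}\setminus A_j$ have $\nu$-measure between $\gamma_k/2$ and $3\gamma_k/2$, so they are windows at sample size $k$. Thus

$$Z_k(A_j)=Z_k(B_{h_k}\cup A_j)-Z_k(B_{h_k}\setminus A_j)=O_P(\sqrt{k\gamma_k}).$$

Regularity gives $k\gamma_k=O(n_jv_j)$, and the claim follows.

(iii) From now on we omit the index $j$ and write $\xi=\xi_A$. All limits are taken as $j\to\infty$. By (4.3) there is a constant $\alpha>0$ such that $\theta=\alpha/\sqrt{nv}$ satisfies

$$E|e^{i\theta Z_k(A)}-1|\le p/4,\qquad0\le k\le n.$$

Note that $\theta\to0$. Define

$$\phi_0=1,\qquad\phi_{k+1}=e^{i\theta\xi}P\phi_k,\qquad\psi=\frac1n\sum_{k=0}^{n-1}\phi_k,\qquad u=\frac{\operatorname{Im}\psi}\theta.$$

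Since $\phi_k(X_1)=E[e^{i\theta Z_k(A)}\mid X_1]$, we have

$$|\psi|\le1,\qquad\pi(|\psi-1|)\le p/4.\tag{4.4}$$

Telescoping gives

$$P\psi=e^{-i\theta\xi}\psi+\rho,\qquad|\rho|\le2/n=2\theta^2v/\alpha^2.\tag{4.5}$$

As $\pi(\xi^2)\le v$, it follows that

$$E|\psi(X_1)-\psi(X_0)|^2=2\operatorname{Re}\pi\big(\bar\psi(\psi-P\psi)\big)\le2\pi(1-\cos\theta\xi)+4/n\le\theta^2v+4/n.$$

Hence, with $C_0=1+4/\alpha^2$,

$$E[u(X_1)-u(X_0)]^2\le C_0v.\tag{4.6}$$

Off $A$ we have $\xi=-(v/p)1_U$. Taking imaginary parts in (4.5) therefore gives

$$\left|Pu-u-\frac vp1_U\operatorname{Re}\psi\right|\le\frac{\theta v^2}{2p^2}+\frac{2\theta v}{\alpha^2}=o(v)\qquad\text{on }A^c.\tag{4.7}$$

(iv) Let $m$ be a median of $u$ under $\pi$. We claim that

$$\pi(|u-m|>1)\to0.\tag{4.8}$$

By (4.6),

$$\int_{-\infty}^\infty Q(\{u>t\})\,dt=\tfrac12E|u(X_1)-u(X_0)|\to0.$$

If $\pi(u>m+1)\ge\eta$ along a subsequence, then the sets $\{u>t\}$ with $m<t<m+1$ have measure in $[\eta,1/2]$. By (4.2) the integral would stay away from $0$. The lower tail is handled in the same way, using $m-1<t<m$.

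(v) Fix $L\ge2$. Let $\Psi(m)=0$, and let $\Psi'$ equal $1$ on $[m-1,m+1]$, fall linearly to $0$ over a distance $L$ on each side, and vanish elsewhere. Then $|\Psi|\le L$, and $\Psi'$ is $1/L$-Lipschitz. Put $u_k=u(X_k)$ and

$$\Delta=E\{J_0[\Psi(u_1)-\Psi(u_0)]\}.$$

By stationarity and (4.1),

$$\Delta=E\{(J_0-J_1)\Psi(u_1)\}\le Lv/j^2.$$

On the other hand, $J_0$ depends only on the path up to time $0$. Taylor's formula, the Markov property and (4.6) give

$$\Delta\ge E\{J_0\Psi'(u_0)(Pu-u)(X_0)\}-\frac{C_0v}{2L}.$$

Since $J_0=0$ when $X_0\in A$, we may use (4.7) in this expectation. By (4.1), (4.4) and (4.8), the expectation is at least

$$\frac vp\left[\frac p2-\pi(|u-m|>1)-\frac p4\right]-o(v)=\frac v4-o(v).$$

Compare the two bounds on $\Delta$, divide by $v$ and let $j\to\infty$. We obtain $1/4\le C_0/(2L)$, which is false for $L>2C_0$. □

COROLLARY 4.1. *Under Condition 1 the following are equivalent.*

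(a) *There is a local gap at $x$.*

(b) *Every admissible estimate converges to $f(x)$ in quadratic mean.*

(c) *For every admissible bandwidth sequence, every window estimate satisfies $P(f_n(x)=0)\to0$.*

(d) *For some neighbourhood $U$, the conclusion of Theorem 3.3 holds for all admissible bandwidths and all admissible weights that eventually vanish off $U$.*

(e) *For some neighbourhood $U$ and one regular bandwidth sequence, $\{T_n(U)\}$ is tight for every window estimate.*

*Moreover, for a given regular bandwidth sequence, $\sqrt{n\gamma_n}\,[f_n(x)-Ef_n(x)]$ is tight for every window estimate if and only if some neighbourhood $U$ has a gap and makes $\sqrt{n\gamma_n}\,(N_n/n-p)$ tight.*

PROOF. Theorems 3.1 and 4.1 give (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a). Theorems 3.3 and 4.2 give (a)$\Rightarrow$(d)$\Rightarrow$(e)$\Rightarrow$(a). For the last assertion use in addition

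$$T_n(E)-T_n(U)=p^{-1}Ef_n(x)\sqrt{n\gamma_n}\,(N_n/n-p).\qquad\square$$

Theorem 3.2 replaced the factor $\gamma_n^2$ of Campos and Dorea by $\gamma_n$. No further improvement is possible, for any chain.

THEOREM 4.3. (Necessity of (3.2)) *If an admissible bandwidth sequence violates (3.2), then some window estimate is not strongly consistent at $x$.*

PROOF. Let the series diverge for the value $\beta$. We may assume that the windows $B_{h_n}$ give a strongly consistent estimate. Then, almost surely, $B_{h_n}$ eventually contains at most $2f(x)n\gamma_n$ of the first $n$ observations.

Choose an integer $q\ge2$ such that $\kappa=1-2/(2q-1)$ satisfies $\kappa^{2f(x)}\ge e^{-\beta}$. Divide $B_{h_n}$ into $2qn$ cells of equal $\nu$-measure. Let $A_n$ be the union of $2n$ cells drawn without replacement, independently for different $n$ and independently of the chain. Then $\nu(A_n)=\gamma_n/q$. The probability that $A_n$ misses $z\le n$ specified cells is

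$$\prod_{l=0}^{z-1}\left(1-\frac{2n}{2qn-l}\right)\ge\kappa^z.$$

Given the chain, the events $\{f_n(x)=0\}$ are therefore independent, and eventually have probabilities at least $e^{-\beta n\gamma_n}$. Infinitely many of them occur almost surely. By Fubini's theorem the same holds for some deterministic choice of $\{A_n\}$. □

At a prescribed bandwidth, consistency alone also has an exact criterion: the only obstruction is an empty window. This is in the spirit of the comparison between mixing and hitting times of Peres and Sousi (2015).

THEOREM 4.4. (Prescribed bandwidth) *Fix a regular bandwidth sequence. All admissible weights give $f_n(x)\to f(x)$ in probability if and only if $P(f_n(x)=0)\to0$ for all window estimates.*

PROOF. Necessity is clear. For sufficiency, choose $r_n\to0$ so slowly that $\pi(W_n1_{B_{r_n}^c})\to0$. Let $w$ be $W_n1_{B_{r_n}}$, normalized so that $\pi(w)=1$. Then $w=O(1/\gamma_n)$, and it suffices to prove that $n^{-1}\sum_{l=1}^nw(X_l)\to1$ in $L^1$.

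Fix $\epsilon,M>0$ and put

$$z=1-M/n,\qquad\phi=(1-z)\sum_{k\ge0}z^kP^kw,\qquad A_n=\{w>0,\ \phi>1+\epsilon\}.$$

If $\tau$ is the first nonnegative time in $A_n$, the strong Markov property gives $1=\pi(\phi)\ge(1+\epsilon)Ez^\tau$.

Suppose that $\nu(A_n)\ge c\gamma_n$ along a subsequence, and fix $\eta\in(0,1)$. By regularity, after thinning the subsequence, the sets $A_n$ contain windows for the sample sizes $\lfloor\eta n\rfloor$. Thus $P(\tau\le\eta n)\to1$, and so $1\ge(1+\epsilon)e^{-M\eta}$. This is false for small $\eta$. Hence $\nu(A_n)=o(\gamma_n)$, and $w'=w1_{A_n^c}$ has $\pi(w')\to1$.

Let $V_l=(1-z)\sum_{k\ge0}z^kw'(X_{l+k})$. Then $EV_l\to1$, and expanding the square gives

$$EV_l^2\le\frac{2}{1+z}\,\pi(w'\phi)\le\frac{2(1+\epsilon)}{1+z}.$$

So $\limsup E|V_l-1|\le\sqrt\epsilon$. The averages of $V_l$ and of $w'(X_l)$ over $1\le l\le n$ differ in $L^1$ by at most $(1-z)\sum_k2kz^k/n\le2/M$. Therefore

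$$\limsup_nE\left|\frac1n\sum_{l=1}^nw(X_l)-1\right|\le\sqrt\epsilon+\frac2M.$$

Let $\epsilon\to0$ and $M\to\infty$. □

## 5. Global gap and geometric ergodicity

On a compact space the local conditions combine into a single one, and the random centring is no longer needed.

THEOREM 5.1. *Let $E$ be compact and let Condition 1 hold at every $x\in E$. The following are equivalent.*

(a) *The chain has a spectral gap.*

(b) *At every $x$, every admissible estimate is consistent in quadratic mean.*

(c) *At every $x$, every admissible estimate satisfies the conclusion of Theorem 3.3 with $U=E$.*

(d) *At every $x$ there is a regular bandwidth sequence for which $\sqrt{n\gamma_n}\,[f_n(x)-Ef_n(x)]$ is tight for all window estimates.*

PROOF. By Section 3, (a) implies the other statements. By Corollary 4.1, each of them implies a local gap at every point. It remains to deduce (a) from these local gaps.

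Cover $E$ by finitely many neighbourhoods $U_i$ with gaps. Every passage of a trace from $A$ to $A^c$ requires such a passage of the original chain. Comparing long-run frequencies and using Lemma 2.1, we find $c>0$ with

$$Q(A)\ge c\min\{\pi(U_i\cap A),\pi(U_i\setminus A)\}\qquad\text{for all }A\text{ and }i.$$

If (a) fails, there are sets $A_j$ with $0<\pi(A_j)\le1/2$ and $Q(A_j)=o(\pi(A_j))$. Pass to a subsequence along which, for each $i$, the same term attains the minimum. It cannot be the first term for every $i$, because the $U_i$ cover $A_j$.

Thus $1_{A_j}$ converges in $L^1$ to $0$ or $1$ on each $U_i$, and to $1$ on at least one of them. The limit is the indicator of a set $A$ with $0<\pi(A)\le1/2$ and $Q(A)=0$. This contradicts ergodicity. □

Mixing conditions are unaffected by a relabelling of the states. Among all hypotheses with this invariance, the spectral gap is the weakest that secures the usual rate, even for the ordinary moving window.

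THEOREM 5.2. *Let $\pi$ be nonatomic and fix $0<a<1$. The chain has a spectral gap if and only if*

$$\sqrt{n\ell_n}\left[\frac1{n\ell_n}\sum_{k=1}^n1\{|\chi(X_k)|\le\ell_n/2\}-1\right]\tag{5.1}$$

*is tight for all lengths $\ell_n\asymp n^{-a}$ and every isomorphism $\chi$, modulo null sets, of $(E,\pi)$ onto $[-1/2,1/2]$ with Lebesgue measure.*

PROOF. A gap gives tightness by Lemma 2.4(b).

Suppose that there is no gap. Apply Theorem 5.1 to any isomorphic copy of the chain on $[-1/2,1/2]$, with $h_n=n^{-a}$. We obtain $\eta>0$, integers $n_j\uparrow\infty$ and sets $A_j$ with $v_j=\pi(A_j)\asymp n_j^{-a}$ such that

$$P\big(|Z_{n_j}(A_j)|>j\sqrt{n_jv_j}\big)\ge\eta.$$

Here $Z_n$ is as in the proof of Theorem 4.2, with $U=E$.

Thin the sequence so that $\sum_{i>j}v_i\le1/n_j$, and put $A_j'=\bigcup_{i\ge j}A_i$. Then $E|Z_{n_j}(A_j')-Z_{n_j}(A_j)|\le2$. The sets $A_j'$ decrease to a null set. The isomorphism theorem, applied to their successive differences and to the complement of the first, gives $\chi$ carrying each $A_j'$ onto an interval centred at $0$. Take $\ell_{n_j}=\pi(A_j')$, and $\ell_n=n^{-a}$ for all other $n$. Then (5.1) is not tight. □

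The geometric ergodicity assumed by Campos and Dorea is uniform in the starting point. The usual notion requires only $\|P^n(y,\cdot)-\pi\|_{TV}\le C(y)\rho^n$ with $\rho<1$. It is known not to imply a spectral gap; see Häggström (2005) and Kontoyiannis and Meyn (2012). The following example shows that uniformity cannot be dropped from their Theorem 4.1, even when its assumptions on the transition densities hold.

PROPOSITION 5.1. *There is a chain on $[0,1]$, geometrically ergodic in the usual sense, with $f\equiv1$ and with each transition density $p^{(k)}$ vanishing almost everywhere near $(0,0)$, such that $f_n(0)=(nh_n)^{-1}\sum_{k\le n}1\{X_k\le h_n\}$ has the following properties.*

(a) *For some $h_n\downarrow0$ with $nh_n\to\infty$, we have $\limsup_nP(f_n(0)=0)=1$.*

(b) *For $h_n=n^{-a}$ with any $0<a<1$, the sequence $\sqrt{nh_n}\,[f_n(0)-1]$ is not tight.*

PROOF. Partition $[0,1]$ into a cell $H$ of length $c$ and cells $(j,i)$ of length $c2^{-j^2}$, for $j\ge2$ and $1\le i\le j^2$. The constant $c$ makes the total length $1$. From $H$ the chain moves to $(j,1)$ with probability $2^{-j^2}$, and otherwise stays in $H$. It moves from $(j,i)$ to $(j,i+1)$, and from $(j,j^2)$ back to $H$. At every step its position in the new cell is uniform.

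Lebesgue measure is invariant. The return time to $H$ is aperiodic and has an exponential moment, so the chain is geometrically ergodic (Meyn and Tweedie (1993), Chapter 15).

Arrange the cells so that $(j,j),(j,2j),\ldots,(j,(j-1)j)$ fill the interval $(b_{j+1},b_j]$, where

$$b_j=c\sum_{i\ge j}(i-1)2^{-i^2}\sim cj2^{-j^2}.$$

Starting from this interval, a return to $(0,b_2]$ takes at least $j$ steps. Hence $p^{(k)}=0$ on $(0,b_{k+1}]^2$.

(a) Put $h_n=b_j$ at $n=\lceil2^{j^2}/\sqrt j\,\rceil$, and interpolate $\log h_n$ linearly in $\log n$. At these sample sizes $nh_n\sim c\sqrt j$, while the probability of a visit to $(0,b_j]$ is $O((n+j^2)2^{-j^2})\to0$.

(b) Take $n=\lfloor b_j^{-1/a}\rfloor$. Then $n(h_n-b_j)\to0$, so we may replace the window by $(0,b_j]$. The numbers $\zeta$ of visits to this interval in successive excursions from $H$ are i.i.d. They satisfy $cE\zeta=b_j$ and $E\zeta^k\sim j^k2^{-j^2}$ for $k=2,3$. Since $n2^{-j^2}\to\infty$, Lyapunov's theorem applies to the sum over $\lfloor cn\rfloor$ excursions. This sum has mean $nb_j+o(1)$ and variance asymptotic to $jnb_j$.

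The number of excursions completed by time $n$ is $cn+O_P(\sqrt n)$, which changes the sum by $O_P(\sqrt n\,b_j)$. The two incomplete excursions meet $(0,b_j]$ with probability tending to $0$. Thus, along this subsequence,

$$j^{-1/2}\sqrt{nh_n}\,[f_n(0)-1]\xrightarrow{\mathcal D}N(0,1).\qquad\square$$
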